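# How Many Phases Does Fixed Budget Best Arm Identification in Unimodal Bandits Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget best arm identification with $K$ unimodal arms whose neighboring means differ by at least $\Delta$, when sampling is restricted to $r$ phases. The FB-BAUB algorithm uses $\Theta(\log K)$ phases to obtain an error exponent that is free of $K$. We show that the optimal exponent with $r$ phases is $\Theta(\Delta^2K^{-2/(3^r-1)})$, uniformly in $r$ and $K$. Hence $\log_3\log K+O(1)$ phases are necessary and sufficient for a $K$-free exponent. A parameter-free algorithm attains this rate and matches our lower bound at every finite budget, up to universal constants. We also solve the problem for arms on a square grid. There the optimal exponent is $\Theta(\Delta^2K^{-1/q_r})$, where $q_r=1,\frac52,\frac{19}4,\frac{33}4,14,\dots$ eventually follows a Fibonacci recursion. The required number of phases is $\log_\phi\log K+O(1)$, with $\phi$ the golden ratio. In three or more dimensions, $\Omega((\log\log K)^2)$ phases are necessary.

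## 1 Introduction

In fixed budget best arm identification (BAI), a learner spends $T$ samples on $K$ arms and then names the arm it believes to have the largest mean. The instance is unimodal if the means rise to a single peak and then fall. This shape is used to model pricing and beam alignment.

The paper *Fixed Budget Best Arm Identification in Unimodal Bandits* (Anonymous, n.d.) introduces the algorithm FB-BAUB and bounds its error by $O(\log K\,e^{-cT\Delta^2})$, where $\Delta$ is the smallest gap between neighboring means. Its case for a fixed budget is that wireless devices must stay synchronized while exchanging little information. Yet FB-BAUB has about $\log_{3/2}K$ phases, and the outcome of each must be reported before the next can begin.

This raises a question: *how many phases does the $K$-free exponent require, and what is the best exponent with fewer?* We answer it for arms on a line. We also answer it for arms on a square grid, as when beams are indexed by azimuth and elevation. The results are the following.

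- **On the line**, we determine the minimax error for all $K$, $r$ and $T$, up to universal constants. The exponent loses a factor of order $K$, $K^{1/4}$, $K^{1/13}$ and $K^{1/40}$ with one, two, three and four phases.
- **In the plane**, we determine the minimax exponent for all $K$ and $r$, up to universal constants. The policy alternates between locating the peak and bounding the area of the high ground around it. This alternation produces the golden ratio.
- **In dimension three and above**, we prove that $O(\log\log K)$ phases cannot give a $K$-free exponent.

The lower bounds allow randomization and data-dependent phase lengths. Appendix A contains the proofs.

## 2 Related Work

**Unimodal Bandits:** Yu & Mannor (2011) and Combes & Proutiere (2014) study unimodal rewards on intervals and graphs. Poiani et al. (2025) treat fixed confidence BAI. Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones and apply the conversion to unimodal bandits. These works place no limit on the number of phases.

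**Limited Adaptivity:** Doubly logarithmic batch counts are known in regret minimization (Perchet et al., 2016; Gao et al., 2019), including for Lipschitz rewards (Feng et al., 2022). Batched pure exploration is studied by Agarwal et al. (2017), Jin et al. (2023) and Tuynman & Degenne (2025). Their bounds do not give the trade-off for unimodal means.

**Noise-Free Search:** Avriel & Wilde (1966) and Karp & Miranker (1968) optimize unimodal search with simultaneous exact evaluations. Brânzei & Li (2022) study local search on grids in a limited number of rounds. Exact evaluations make the problem trivial once $T\ge K$, whereas our exponents concern arbitrarily large $T$.

**Lower Bounds:** Hiding the optimum at the end of a random ascending path is an idea of Aldous (1983), and Brânzei & Li (2022) use one path segment per round. Comparing a policy with an environment that changes between batches appears in Komiyama et al. (2022). We use both ideas, and add nested raised terraces that keep later path segments hard to detect in noise.

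The closest works are the FB-BAUB paper, whose model and interval-shrinking approach we adopt, and Brânzei & Li (2022). We know of no earlier lower bound on the number of phases for fixed budget unimodal BAI.

## 3 Problem Setup

### 3.1 Notations

The arms form the grid $\mathcal A=\{0,\dots,N-1\}^d$, where $N\ge2$ and $K=N^d$. Distances are $\ell_1$ distances, and neighbors are at distance one. We write $B(c,h)$ for the set of arms within distance $h$ of $c$. Rewards are independent, and those of arm $x$ are identically distributed and $\beta$ sub-Gaussian with mean $\mu(x)$. Put $\gamma=\Delta^2/\beta^2$.

**Definition 1.** *An instance is $\Delta$-unimodal if neighboring means differ by at least $\Delta$, and every arm except one, denoted $k^*=k^*(\mu)$, has a neighbor with a larger mean.*

For $d=1$ this is the class for which FB-BAUB is analyzed. Requiring all means to be distinct would change nothing, since our lower bounds use finite Gaussian families that can be perturbed slightly.

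### 3.2 Learning setup

An *$r$-phase policy* acts in at most $r$ phases. At the start of a phase it chooses how often to pull each arm, using earlier phases and private randomness. It makes at most $T$ pulls in total and then outputs an arm $k_T$.

**Objective:** We seek the minimax error and its normalized exponent,
$$e_r(K,T)=\inf_{\pi}\sup P(k_T\ne k^*),\qquad E_r(K)=\liminf_{T\to\infty}\frac{-\ln e_r(K,T)}{\gamma T}.$$
The infimum is over $r$-phase policies and the supremum is over $\Delta$-unimodal instances.

### 3.3 Phase Dependent Complexity

Let $p_n=(3^n-1)/2$, so that $p_{n+1}=1+3p_n$. Let $q_0=0$, $q_1=1$ and
$$q_{n+1}=1+q_n+\max\{q_n/2,\ q_{n-1}\}.\tag{1}$$
The maximum is attained by its first entry for $n=1,2$, and by its second for $n\ge3$. With Fibonacci numbers $F_1=F_2=1$, induction gives
$$q_n=\tfrac14(F_{n+5}+F_n)-1\qquad(n\ge2).$$
In particular, $4q_n$ is an integer and $q_n=\Theta(\phi^n)$, where $\phi=(1+\sqrt5)/2$.

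For finite budgets on the line, put $G_0(\tau)=1$ and $G_\ell(\tau)=(1+\tau/\ell)^\ell$. Define the *effective budget*
$$A_r(K,\tau)=\begin{cases}\displaystyle\tau\min_{1\le i\le r}\Big(\frac{G_{r-i}(\tau)}{K}\Big)^{1/p_i}&\text{if }G_r(\tau)\ge K,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
The $i$-th term describes $r-i$ phases limited by the number of arms they can visit, followed by $i$ phases limited by noise. If $\tau\ge K$, then $A_r(K,\tau)=\tau K^{-1/p_r}$.

## 4 Lower Bounds for a Limited Number of Phases

Our hard instances contain a ridge that climbs to the best arm through $r$ random segments of decreasing scale. Phase $j$ is allowed to discover segment $j$. Its samples were placed before that segment was known, so few of them fall on the rest of the ridge.

On the line, a ridge of length $s$ changes about $s$ means by about $s\Delta$ each. The squared change is of order $s^3\Delta^2$, which explains the base 3.

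**Theorem 1.** *Let $d=1$. For all $K\ge2$ and $r,T\ge1$,*
$$e_r(K,T)\ge\tfrac14\exp\{-144\,\gamma TK^{-1/p_r}\},\tag{3}$$
$$e_r(K,T)\ge\tfrac18\exp\{-\gamma A_r(K,576T)\}.\tag{4}$$

*Proof.* See Appendices A.1 and A.2. □

In the plane, a ridge of length $s$ ends on a terrace of side $s'$, where the search continues. The squared change is of order $s^2(s+s'^2)\Delta^2$. These two terms give the two entries of the maximum in (1).

**Theorem 2.** *(a) Let $d=2$. For all $r,T\ge1$,*
$$e_r(K,T)\ge\tfrac14\exp\{-2^{19}\gamma TK^{-1/q_r}\}.$$

*(b) Let $d\ge3$, and let $m\ge2$ and $L\ge1$ be integers with $N\ge2m^{4^L}$. If $r\le L(L+1)/2+1$, then*
$$e_r(K,T)\ge\tfrac14\exp\{-C_d\gamma T/m\},$$
*where $C_d$ depends only on $d$.*

*Proof.* See Appendices A.1 and A.3. □

## 5 Few-Phase Algorithms

Our algorithm for the line, *Few-Phase Zoom (FPZ)*, samples an evenly spaced set around its current guess and moves to the empirical winner. Its schedule is built from the finest spacing upward and executed in reverse.

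Set $\tau=T/32$ and $A=A_r(K,\tau)$. If $A=0$, output any arm. Otherwise put $g=\tau/A$ and $u_0=1$. Step $i$ has a branching factor $b_i$, and we set
$$u_i=b_iu_{i-1},\qquad n_i=\lceil iA/u_{i-1}^2\rceil .$$
The factors are chosen in two stages.

- *Fine steps.* As long as $i\le r$ and $u_{i-1}^2\le iA$, take $b_i=\lceil 8g\,u_{i-1}^2/4^i\rceil$.
- *Coarse steps.* Suppose there were $r-\ell$ fine steps. If $\ell\ge1$, add $\min\{\ell,\lceil\tau\rceil\}$ steps with $b_i=\max\{3,\lceil1+\tau/\ell\rceil\}$.

Let $L\le r$ be the total number of steps.

**ALGO 1: Few-Phase Zoom (FPZ)**

```
Input: K, T, r.
Compute L, (u_i) and (n_i) as above. Set c ← 0.
for i = L down to 1 do
    S ← {arms x : |x − c| < u_i and u_{i−1} divides x − c}
    Pull every arm of S exactly n_i times.
    c ← an arm of S with the largest empirical mean in this phase
end for
Output: c
```

### 5.1 Comparison between FB-BAUB and FPZ

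1. *Elimination:* FB-BAUB keeps two thirds of its interval in each phase. In its fine steps, FPZ reduces the length to roughly its cube root.
2. *Arms per phase:* FB-BAUB samples four arms. FPZ samples many arms in its early phases, where the gaps between sampled arms are large.
3. *Inputs:* Neither algorithm needs $\Delta$ or $\beta$. Both can run on a timetable fixed in advance.

### 5.2 A Policy for the Plane

For two mean functions $\mu,\nu$, define
$$\theta(\mu,\nu)=\max_x\min\{\mu(x),\nu(x)\},\qquad \operatorname{cap}(\mu,\nu)=\{x:\mu(x)>\theta(\mu,\nu)\},$$
$$D(\mu,\nu)=\sum_{x\in\operatorname{cap}(\mu,\nu)}\big(\mu(x)-\theta(\mu,\nu)\big)^2 .$$

Our planar policy, *Cap Search*, keeps all mean functions that are consistent with the data. After each phase it has one of two guarantees: all their caps lie in a small known set, or $D$ is small for every pair.

In the first case it samples the set, which makes $D$ small. In the second it samples densely near a reference peak and sparsely farther away. If all surviving peaks are near the reference, $D$ shrinks further. If one is far away, it stands high above the reference function. The old bound on $D$ then forces its high ground to have small area, and the sparse samples locate that ground. Appendix A.5 specifies the policy fully.

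## 6 Performance Guarantees

**Theorem 3.** *Let $d=1$. FPZ uses at most $r$ phases and $T$ pulls. On every $\Delta$-unimodal instance,*
$$P(k_T\ne k^*)\le4\exp\{-\gamma A_r(K,T/32)/4\}.$$
*For $T\ge32K$, the right side equals $4\exp\{-\gamma TK^{-1/p_r}/128\}$.*

*Proof.* See Appendix A.4. □

Together with (4), this determines the smallest budget for any error $\delta\le1/64$, up to a universal factor. For example, with $a=\gamma^{-1}\ln(1/\delta)$, the optimal two-phase budget is of order $\sqrt K+\sqrt{Ka}+aK^{1/4}$.

**Theorem 4.** *Let $d=2$ and $T>rK$. Cap Search, given $\Delta$, uses at most $r$ phases and $T$ pulls. For a universal $c>0$ and every $\Delta$-unimodal instance,*
$$P(k_T\ne k^*)\le r\,2^{K/2}\exp\{-c\gamma(T-rK)K^{-1/q_r}\}.$$

*Proof.* See Appendix A.5. □

**Corollary 1.** *With universal constants, $E_r(K)=\Theta(K^{-1/p_r})$ for $d=1$ and $E_r(K)=\Theta(K^{-1/q_r})$ for $d=2$. For fixed $d$ and any sufficiently small fixed $\varepsilon>0$, the least $r$ with $E_r(K)\ge\varepsilon$ is*
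$$\begin{cases}\log_3\log K+O(1)&\text{if }d=1,\\ \log_\phi\log K+O(1)&\text{if }d=2,\\ \Omega((\log\log K)^2)&\text{if }d\ge3.\end{cases}$$

*Proof.* Let $T\to\infty$ in Theorems 1–4. For $d=1,2$, the exponent stays bounded away from zero exactly when $p_r$, respectively $q_r$, is $\Omega(\log K)$. For $d\ge3$, apply Theorem 2(b) with a fixed $m>C_d/\varepsilon$ and $L=\lfloor\log_4\log_m(N/2)\rfloor$. □

**Comparison with FB-BAUB:** The guarantee stated for FB-BAUB is $O(\log K\,e^{-\gamma T/24})$ for $T>K$, with $\Theta(\log K)$ phases. FPZ has error at most $4e^{-\gamma T/256}$ in each of two settings:

- $r=\lceil\log_3(1+2\log_2K)\rceil$ and $T\ge32K$, since then $K^{1/p_r}\le2$.
- $r=\lceil\log_2K\rceil$ and $T\ge32r$, since then $G_{r-i}(T/32)/K\ge2^{-i}$ and $p_i\ge i$.

So either the number of phases or the minimum budget can be reduced exponentially, and the $\log K$ prefactor disappears. Our numerical constant in the exponent is smaller, and we have not optimized it.

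## 7 Numerical Values

The table evaluates the order of the optimal exponent from Corollary 1. We report no simulations.

| Phases $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Line | $K^{-1}$ | $K^{-1/4}$ | $K^{-1/13}$ | $K^{-1/40}$ | $K^{-1/121}$ | $K^{-1/364}$ |
| Plane | $K^{-1}$ | $K^{-2/5}$ | $K^{-4/19}$ | $K^{-4/33}$ | $K^{-1/14}$ | $K^{-4/93}$ |

On the line, the factor $K^{1/p_r}$ is at most 2 with three phases up to $K=2^{13}$, and with four phases up to $K=2^{40}$. At these sizes FB-BAUB uses about 21 and 67 phases.

## 8 Conclusion

We determined how the fixed budget error exponent of unimodal bandits depends on the number of phases, on the line and in the plane. Among grids, these are exactly the dimensions in which $O(\log\log K)$ phases give a $K$-free exponent.

Two questions remain open. Cap Search settles the planar exponent, but it needs $\Delta$, has a large prefactor, and is not designed to be computationally efficient. A planar counterpart of Theorem 3 would therefore be useful. For $d\ge3$ we have proved only a lower bound.

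## References

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

Anonymous. Fixed budget best arm identification in unimodal bandits. Manuscript, n.d.

M. Avriel and D. J. Wilde. Optimal search for a maximum with sequences of simultaneous function evaluations. *Management Science*, 1966.

K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, 2022.

R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.

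Y. Feng, Z. Huang, and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

T. Jin, Y. Yang, J. Tang, X. Xiao, and P. Xu. Optimal batched best arm identification. arXiv:2310.14129, 2023.

R. M. Karp and W. L. Miranker. Parallel minimax search for a maximum. *Journal of Combinatorial Theory*, 1968.

J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

R. Poiani, M. Jourdan, E. Kaufmann, and R. Degenne. Best-arm identification in unimodal bandits. *AISTATS*, 2025.

A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

J. Y. Yu and S. Mannor. Unimodal bandits. *ICML*, 2011.

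## A Appendix

Throughout, rewards are divided by $\Delta$. Neighboring means then differ by at least 1, and the sub-Gaussian variance proxy is $1/\gamma$. The lower bounds use Gaussian rewards with that variance.

### A.1 A General Lower Bound

**Lemma 1.** *Let $s_0,\dots,s_r$ be integers with $2s_0\le N$, $s_j\le s_{j-1}/2$ and $s_r=1$. Let $J\subseteq\{0,\dots,r\}$ contain $0$ and $r$. Write $j^-$ for the largest element of $J$ that is at most $j$. For $j<r$, write $j^+$ for the smallest element of $J$ above $j$, and put $s_{r^+}=0$. Set*
$$\varepsilon=\max_{1\le j\le r}\frac{16d^2s_{j^-}^2\big(2ds_j+(2s_{j^+})^d\big)}{s_{j-1}^d}.\tag{5}$$
*There is a finite family of $1$-unimodal Gaussian instances on which every $r$-phase policy has worst-case error at least $\frac14e^{-\varepsilon\gamma T}$. For every $r$ and $N\ge2$, the same conclusion holds with $\varepsilon=2$.*

*Proof.* **Step 1: The instances.** Write $|x|$ for the sum of the coordinates of $x$. Draw independent $\xi_j$, uniform on $\{0,\dots,s_{j-1}-1\}^d$ for $1\le j\le r$, and an independent fair bit $\eta$. Put
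$$c_0=0,\qquad c_j=c_{j-1}+\xi_j,\qquad \mathcal C_j=c_j+\{0,\dots,2s_j-1\}^d.$$
The cubes $\mathcal C_j$ are nested and lie in $\mathcal A$.

The *ridge* is the path through $c_0,\dots,c_r$ that increases the coordinates in a fixed order within each segment. If $\eta=1$, it takes one further step in the first coordinate. Let $j(x)$ be the largest $j\in J$ with $x\in\mathcal C_j$, or $0$ if there is none. Define
$$\mu(x)=\begin{cases}|x|&\text{if $x$ is on the ridge},\\ 2|c_{j(x)}|-|x|&\text{otherwise.}\end{cases}$$
For $l\in J$ and $x\in\mathcal C_l$, and also for $l=0$ and every $x$,
$$2|c_l|-|x|\le\mu(x)\le|x|.\tag{6}$$

Since $\mu(x)\equiv|x|\pmod2$, neighboring means differ by at least 1. Every ridge arm except the last has a better neighbor on the ridge. An arm $x$ off the ridge differs from $c_{j(x)}$, and by (6) a step toward $c_{j(x)}$ increases $\mu$. Thus $\mu$ is $1$-unimodal, and its best arm is the end of the ridge.

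**Step 2: A comparison environment.** Define $\nu_j$ in the same way as $\mu$, with the ridge stopped at $c_j$ and $J$ replaced by $J\cap[0,j]$. It depends only on $\xi_1,\dots,\xi_j$.

Let $Z_j$ be the part of the ridge after $c_j$, together with $\mathcal C_{j^+}$ if $j<r$. Then $\mu=\nu_j$ outside $Z_j$. Also $Z_j\subseteq\mathcal C_j$ and
$$|Z_j|\le2ds_j+(2s_{j^+})^d.$$
Both functions satisfy (6) with $l=j^-$, so $|\mu-\nu_j|\le4ds_{j^-}$ on $Z_j$. The translated set $Z_j-c_j$ depends only on $\xi_{j+1},\dots,\xi_r,\eta$.

Let $\mathbb P$ be the joint law of $(\xi,\eta)$ and the run when rewards have means $\mu$. Let $\mathbb Q$ be the law when phase $j$ instead has means $\nu_j$.

**Step 3: Change of measure.** Let $N_j(x)$ count the pulls of $x$ in phase $j$. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac\gamma2\sum_{j,x}\mathbb E_{\mathbb Q}\big[N_j(x)(\mu(x)-\nu_j(x))^2\big].$$
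Under $\mathbb Q$, condition on the allocation in phase $j$, on $\eta$, and on all $\xi_l$ with $l\ne j$. The variable $\xi_j$ is still uniform. Hence a fixed arm belongs to $Z_j$ with probability at most $|Z_j|/s_{j-1}^d$. Since $\sum_{j,x}N_j(x)\le T$, we obtain $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\varepsilon\gamma T/2$.

**Step 4: Conclusion.** Under $\mathbb Q$, the bit $\eta$ is independent of $\xi$ and the run, so $\mathbb Q(k_T\ne k^*)\ge1/2$. By data processing,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\ln\frac1{\mathbb P(k_T\ne k^*)}-\ln2 .$$
This proves the first claim.

For the second, let $\nu(x)=-|x|$, and obtain $\mu$ by adding $2\eta$ at the arm $(1,0,\dots,0)$. Let $\mathbb Q$ use $\nu$ in every phase. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\gamma T$, and Step 4 applies. □

### A.2 Proof of Theorem 1

**Proof of (3).** Put $g=\lfloor(K/2)^{1/p_r}\rfloor$. If $g<2$, then $K^{1/p_r}<4$, and Lemma 1 with $\varepsilon=2$ suffices.

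Otherwise take $s_j=g^{p_{r-j}}$ and $J=\{0,\dots,r\}$. Since $s_{j-1}=gs_j^3$, formula (5) gives $\varepsilon\le48/g$. Finally, $g\ge K^{1/p_r}/3$.

**Proof of (4).** Fix $0\le i\le r$ and put $\ell=r-i$. Take $M\ge2(G_\ell(T)-1)$ disjoint blocks, each consisting of $s\ge2$ consecutive arms.

In one target block, place an instance from the finite family proving (3) for $s$ arms and $i$ phases. If $i=0$, use any two instances with different best arms. Give an arm $x$ to the left of the target mean $x-W$, and one to the right mean $-x-W$. For a large constant $W$, all these instances are $1$-unimodal.

Fix the noise variables and the policy's randomness. We claim that at most $G_\ell(T)-1$ choices of target are pulled during the first $\ell$ phases. This is clear for $\ell=0$. A first phase with $n$ pulls touches at most $n$ blocks. The other targets fall into at most $n+1$ groups, with identical observations within each group. By induction and the AM–GM inequality, the count is at most
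$$n+(n+1)\big(G_{\ell-1}(T-n)-1\big)\le G_\ell(T)-1 .$$

By averaging, some target is untouched in these phases with probability at least $1/2$. Neither this event nor the history on it depends on the instance inside the target. Conditionally on the event, the rest of the run is an $i$-phase policy for the inner problem, because the past and the outside arms can be simulated. Therefore
$$e_r(K,T)\ge\begin{cases}\tfrac18\exp\{-144\gamma Ts^{-1/p_i}\}&\text{if }i\ge1,\\ \tfrac14&\text{if }i=0.\end{cases}\tag{7}$$

Suppose $G_r(576T)<K$. Convexity of $G_r$ gives $K-1>576(G_r(T)-1)$. So (7) applies with $i=0$, $s=2$ and $M=\lfloor K/2\rfloor$, which proves (4) in this case.

Otherwise, for each $i\ge1$ take $M=\lfloor2G_\ell(T)\rfloor$ and $s=\lfloor K/M\rfloor$. If $s\ge2$, then $s\ge K/(4G_\ell(T))$, and (7) gives
$$e_r(K,T)\ge\tfrac18\exp\{-576\gamma T(G_\ell(T)/K)^{1/p_i}\}.$$
If $s<2$, then $K<4G_\ell(T)$, and the same inequality follows from Lemma 1 with $\varepsilon=2$. Now use $G_\ell(T)\le G_\ell(576T)$ and optimize over $i$. □

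### A.3 Proof of Theorem 2

**(a)** Put $g=\lfloor(K/4)^{1/(8q_r)}\rfloor$. If $g<2$, then $K^{1/q_r}<2^{10}$, and Lemma 1 with $\varepsilon=2$ suffices.

Otherwise put $m=g^8\ge2^{-10}K^{1/q_r}$. Take $s_j=g^{4q_{r-j}}$ and $J=\{0,\dots,r\}$. By (1), with $s_{r+1}=0$,
$$s_j^2\max\{s_j,s_{j+1}^2\}=s_{j-1}^2/m .$$
Thus (5) gives $\varepsilon\le512/m\le2^{19}K^{-1/q_r}$.

**(b)** It suffices to treat $r=L(L+1)/2+1$. For $l=L-1,\dots,0$, list the group of scales
$$m^{4^{l+1}-p_i},\qquad i=0,\dots,l,$$
and then append $m$ and $1$. This defines $s_0,\dots,s_r$, with $s_j\le s_{j-1}/m$. Let $J$ consist of the first index of each group and the last two indices.

In group $l$ we have $s_{j^+}=m^{4^l}$ and $p_i\le4^l$, so $s_{j^+}^3\le s_j$. This inequality also holds at the last two indices. Since $d\ge3$ and $s_{j^+}\le s_{j-1}$, the $j$-th term of (5) is at most
$$C_d\,s_{j^-}^2s_j/s_{j-1}^3.$$
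For $j\in J$, the ratio is at most $m^{-3}$. At position $i\ge1$ of a group, it equals $m^{3p_{i-1}-p_i}=1/m$. Hence $\varepsilon\le C_d/m$. □

### A.4 Proof of Theorem 3

We may assume $A>0$. By (2), $g\ge1$ and
$$K\le g^{p_i}G_{r-i}(\tau)\qquad(0\le i\le r).\tag{8}$$
Also $\tau\ge\ln2$, because $2\le K\le G_r(\tau)\le e^\tau$.

**Step 1: The schedule covers all arms.** In the fine steps, $u_i\ge2^ig^{p_i}$. Indeed, by induction,
$$u_i\ge8g\,u_{i-1}^3/4^i\ge2^ig^{1+3p_{i-1}}.$$
The coarse factors have product at least $G_\ell(\tau)$. This is immediate if there are $\ell$ of them. Otherwise their product is at least $3^\tau\ge G_\ell(\tau)$. By (8), $u_L\ge K$.

**Step 2: The budget is respected.** Step $i$ uses at most $(2b_i-1)n_i$ pulls. In a fine step, the quantities rounded up to give $b_i$ and $n_i$ are at least 2 and 1, respectively. Therefore
$$2b_in_i\le2\cdot\frac{12g\,u_{i-1}^2}{4^i}\cdot\frac{2iA}{u_{i-1}^2}=\frac{48\tau i}{4^i}.$$
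These costs sum to at most $64\tau/3$.

The first coarse step has $u_{i-1}^2>iA$, and this persists because $b_i\ge3$. So $n_i=1$ in every coarse step. If $\ell\le\tau$, then $b_i\le3\tau/\ell$, and the coarse steps cost at most $6\tau$. If $\ell>\tau$, then $b_i=3$, and they cost at most $5\lceil\tau\rceil\le10\tau$. The total is below $32\tau=T$.

**Step 3: The error.** Suppose $|c-k^*|<u_i$ before step $i$. By Step 1, this holds for $i=L$.

Let $z\in S$ satisfy $t=\lfloor|z-k^*|/u_{i-1}\rfloor\ge1$. Move $z$ toward $k^*$ by $tu_{i-1}$ to obtain $z'$. The arm $z'$ lies between $z$ and $k^*$, so $z'\in S$ and $\mu(z')-\mu(z)\ge tu_{i-1}$. With $y=e^{-\gamma A/4}$, the probability that $z$ wins is at most
$$\exp\{-\gamma n_it^2u_{i-1}^2/4\}\le y^{it^2}\le y^{i+t-1}.$$

There are at most two such arms for each $t$. If none wins, the new guess satisfies $|c-k^*|<u_{i-1}$. Since $u_0=1$, the error probability is at most
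$$2\sum_{i,t\ge1}y^{i+t-1}=\frac{2y}{(1-y)^2}.$$
This is at most $4y$ when $y\le1/4$, and the claimed bound is trivial otherwise. □

### A.5 Proof of Theorem 4

Let $\mathcal F$ be the closed set of $1$-unimodal mean functions. From any arm $x_0$, each $\mu\in\mathcal F$ has an *ascent*: a path $x_0,\dots,x_\ell=k^*(\mu)$ along which $\mu$ increases by at least 1 per step.

**Lemma 2.** *Let $\mu,\nu\in\mathcal F$ and $\theta=\theta(\mu,\nu)$.*

*(a) On $\operatorname{cap}(\mu,\nu)$, we have $\mu-\nu\ge\mu-\theta$.*

*(b) Suppose the two best arms are at distance $H\ge1$. Then one of $\mu,\nu$ has an ascent with at least $H/2$ steps that starts at a value of at least $\theta$. Consequently,*
$$\max\{D(\mu,\nu),D(\nu,\mu)\}\ge\max\{1,H^3/24\}.$$

*(c) If $\sum_{B(k^*(\mu),h)}(\mu-\nu)^2\le h^3/3$, then $\operatorname{cap}(\mu,\nu)\subseteq B(k^*(\mu),h)$.*

*Proof.* (a) If $\mu(x)>\theta$, then $\nu(x)\le\theta$ by the definition of $\theta$.

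(b) An arm attaining $\theta$ is at distance at least $H/2$ from one of the two best arms. Along the corresponding ascent, the $i$-th value is at least $\theta+i$. Sum the squares.

(c) Suppose an arm of the cap lies outside the ball. The last $\lfloor h\rfloor+1$ arms of its ascent lie inside the ball. By (a), $\mu-\nu$ is at least $1,2,\dots,\lfloor h\rfloor+1$ on these arms. The squares sum to more than $h^3/3$, a contradiction. □

**Step 1: Candidate sets.** A phase is specified by weights $w:\mathcal A\to[0,\infty)$, and pulls arm $x$ exactly $\lceil\lambda w(x)\rceil$ times. The multiplier $\lambda$ is fixed in Step 4.

Start with $V=\mathcal F$. After a phase with empirical means $\hat\mu$, replace $V$ by
$$V'=\Big\{\mu\in V:\sum_{x:\,w(x)>0} w(x)(\mu(x)-\hat\mu(x))^2\le\tfrac14\Big\}.$$
If $V'$ is empty, stop and output any arm. By the triangle inequality,
$$\sum_xw(x)(\mu(x)-\nu(x))^2\le1\qquad(\mu,\nu\in V').\tag{9}$$

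Put
$$m=K^{1/q_r},\qquad h_n=4^{n+1}m^{q_n/2},\qquad\kappa_n=32^{n-1}m^{q_{n+1}-1}.$$
With $n$ phases left, the policy maintains one of two properties.

- $(\mathrm R_n)$, for $n\ge1$: a known set $R$ with $|R|\le h_n^2$ contains $\operatorname{cap}(\mu,\nu)$ for all $\mu,\nu\in V$.
- $(\mathrm D_n)$, for $n\ge0$: $D(\mu,\nu)\le\kappa_n$ for all $\mu,\nu\in V$.

Initially $(\mathrm R_r)$ holds with $R=\mathcal A$. Since $\kappa_0<1$, property $(\mathrm D_0)$ and Lemma 2(b) imply that all candidates share one best arm. The policy outputs that arm.

**Step 2: A phase from $(\mathrm R_n)$.** Use $w=\mathbf 1_R/\kappa_{n-1}$. Lemma 2(a) and (9) give $(\mathrm D_{n-1})$. The first phase samples every arm, so all later candidate sets are compact.

**Step 3: A phase from $(\mathrm D_n)$, $n\ge1$.** Put $t=2^n$. Let $M_t(\mu)$ be the $t$-th largest value of $\mu$, counted with multiplicity, or its smallest value if $t>K$. Choose $\nu_0\in V$ minimizing $M_t$, and let $c=k^*(\nu_0)$.

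By Lemma 2(b), every candidate has its best arm within $\rho_n=(24\kappa_n)^{1/3}$ of $c$. Use the weights
$$w(x)=\frac{\mathbf 1\{x\in B(c,2h_n)\}}{\kappa_{n-1}}+\frac{2^{12}}{t}\cdot\frac{\mathbf 1\{x\in B(c,2\rho_n)\}}{\max\{1,\operatorname{dist}(x,c)\}^2}.\tag{10}$$
After the phase, choose $\mu_0\in V'$ whose best arm is farthest from $c$. Call this distance $H$, so that $H\le\rho_n$.

***Case 1: $H\le h_n$.*** Let $\mu,\nu\in V'$. Since $B(k^*(\mu),h_n)\subseteq B(c,2h_n)$, inequality (9) gives
$$\sum_{B(k^*(\mu),h_n)}(\mu-\nu)^2\le\kappa_{n-1}\le h_n^3/3 .$$
By Lemma 2(c), this ball contains $\operatorname{cap}(\mu,\nu)$. Lemma 2(a) then gives $(\mathrm D_{n-1})$.

***Case 2: $H>h_n$.*** We show that $(\mathrm R_{n-1})$ holds. For $n\le2$, we have $q_{n+1}-1=3q_n/2$ and hence $\rho_n<h_n$, so this case cannot occur. Thus $n\ge3$ and $q_{n+1}-1=q_n+q_{n-1}$. Also $t\le H/4$.

Let $\mathcal B=B(c,2H)$. The second term of (10), together with (9), gives
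$$\sum_{\mathcal B}(\mu-\nu)^2\le tH^2/2^{10}\qquad(\mu,\nu\in V').\tag{11}$$
Call $x\in\mathcal B$ *bad for $\mu$* if $|\mu(x)-\mu_0(x)|>H/16$. By (11), each $\mu\in V'$ has at most $t/4$ bad arms.

*The high ground of $\mu_0$ is small.* Put $\theta_0=\theta(\mu_0,\nu_0)$. The last $t$ arms of the ascent in Lemma 2(b) show that one of $\mu_0,\nu_0$ has $M_t\ge\theta_0+H/2-t$. By the choice of $\nu_0$, it follows that
$$M_t(\mu_0)\ge\theta_0+H/4 .$$
Let $Y$ consist of $t$ arms with the largest values of $\mu_0$. Their $\mu_0$-ascents have fewer than $t$ steps, so $Y\subseteq\mathcal B$. Define
$$S=\{x:\mu_0(x)\ge\theta_0+H/8\}\supseteq Y.$$
Since $D(\mu_0,\nu_0)\le\kappa_n$, we have $|S|\le64\kappa_n/H^2$.

*Every cap lies near $S$.* Fix $\mu,\nu\in V'$, and choose $y\in Y$ that is bad for neither. Both $\mu(y)$ and $\nu(y)$ are at least $\theta_0+3H/16$, and hence so is $\theta(\mu,\nu)$. Therefore the set
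$$U=\{x:\mu(x)\ge\theta_0+3H/16\}$$
contains $y$ and $\operatorname{cap}(\mu,\nu)$, along with their $\mu$-ascents. An arm of $U\cap\mathcal B$ that is not bad for $\mu$ belongs to $S$. Consequently,
$$\text{any $t$ distinct arms of $U\cap\mathcal B$ include an arm of $S$.}\tag{12}$$

The $\mu$-ascent from $y\in S$ either has fewer than $t$ steps, or has its last $t$ arms in $\mathcal B$. Using (12) in the second case, we get $\operatorname{dist}(k^*(\mu),S)\le t$.

Now let $x\in\operatorname{cap}(\mu,\nu)$. By (11) and Lemma 2(c) with $h=H/2$, we have $x\in B(c,3H/2)$. If the $\mu$-ascent from $x$ has fewer than $t$ steps, then $\operatorname{dist}(x,S)\le2t$. Otherwise its first $t$ arms lie in $\mathcal B$, and (12) gives $\operatorname{dist}(x,S)\le t$.

So $R=\{x:\operatorname{dist}(x,S)\le2t\}$ contains every cap. Its size satisfies
$$|R|\le(4t+1)^2|S|\le\frac{1600\,t^2\kappa_n}{h_n^2}=\frac{25}{8}\,8^nm^{q_{n-1}}\le16^nm^{q_{n-1}}=h_{n-1}^2 .$$
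This proves $(\mathrm R_{n-1})$.

The choices above affect the policy only through the case, the arm $c$ and the set $R$. These range over finite sets, and their admissibility is a semialgebraic condition on the data. Taking the first admissible choice in a fixed order makes the policy measurable.

**Step 4: Budget and error.** We have $h_n^2/\kappa_{n-1}=2^{14-n}m$ and $|B(c,2h_n)|\le25h_n^2$. At most $4\ell$ arms are at distance $\ell\ge1$ from $c$. So, in either state, the phase with $n$ phases left has total weight at most
$$25\cdot2^{14-n}m+2^{12-n}\big(5+4\ln(2\rho_n)\big).$$
Here $\ln(2\rho_n)=O(n+\phi^n\ln m)$. Since $\phi<2$, the sum over all $n\ge1$ is at most $C_0m$ for a universal $C_0$.

Take $\lambda=(T-rK)/(C_0m)$. Rounding adds at most $K$ pulls per phase, so the budget is respected.

The output is correct unless the true mean function $\mu$ is removed from $V$. Condition on the past, and let $n_x$ be the number of pulls of $x$ in the current phase. For the sampled arms, the variables
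$$Z_x=\sqrt{\gamma n_x}\,(\hat\mu(x)-\mu(x))$$
are independent and 1 sub-Gaussian. With $G$ an independent standard normal variable,
$$\mathbb Ee^{Z_x^2/4}=\mathbb Ee^{GZ_x/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
Removing $\mu$ requires $\sum_xZ_x^2>\lambda\gamma/4$. By Markov's inequality, this has probability at most $2^{K/2}e^{-\lambda\gamma/16}$. A union bound over the $r$ phases proves the theorem with $c=1/(16C_0)$. □
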